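\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}_{\phi,\beta}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\one}{\mathbf{1}}

\title{Elementary Proofs of Tight Risk Bounds\\ for Gradient Descent on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the upper and lower bounds of \citet{sk23} on the population risk of gradient descent in separable linear classification with a smooth loss. The original upper bound rests on a uniform convergence theorem proved with local Rademacher complexities. We replace that theorem by the perceptron argument and a union bound, which also reduces a factor of $\log^3 n$ to $\log n$, where $n$ is the sample size. The original lower bound uses two constructions for two parameter regimes. We treat all regimes at once with a single distribution on two points in the plane. The only probabilistic inequalities we need are those of Markov and Chebyshev.
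\end{abstract}

\section{Introduction}

On linearly separable data, gradient descent can generalize without regularization even though its iterates grow without bound. \citet{soudry} explained this asymptotically for exponentially tailed losses, by proving convergence in direction to the maximum-margin predictor. Finite-time guarantees, under various conditions on the loss, followed in the work of \citet{shamir}, \citet{sk22} and \citet{telgarsky}. \citet{sk23} then obtained nearly matching upper and lower risk bounds for convex smooth losses with an arbitrary rate of decay.

Their upper bound is deduced from Theorem~1 of \citet{sst}, which carries all of the statistical difficulty. That theorem starts from a local Rademacher bound of \citet{bousquet}. It controls the local complexity by Dudley's integral, passes from $L_2$ to $L_\infty$ covering numbers, bounds these by the fat-shattering dimension, and finally returns to Rademacher complexity. Their lower bound is elementary, but it needs two losses and two distributions, each with its own analysis.

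\subsection{Our contributions}

We prove both bounds from first principles. For $T$ steps of size $\eta$ on $n$ examples with margin $\gamma$, and a $\beta$-smooth loss whose tail is bounded by $\phi$, the bounds have the form
\[
    \frac{r_\epsilon^2}{\eta T}+\frac{\beta r_\epsilon^2}{n},
    \qquad\text{where}\quad r_\epsilon=\frac{\phi^{-1}(\epsilon)}{\gamma}
    \quad\text{and}\quad \eta T\epsilon\approx r_\epsilon^2 .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the precise statements, and Table~\ref{tab} compares them with the originals.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{sk23}} & \textbf{This paper}\\
\midrule
Uniform convergence & quoted from \citet{sst} & proved in one page\\
Logarithmic factor & $\log^3 n+\log(1/\delta)$ & $\log n+\log(1/\delta)$\\
Hard instances & two & one\\
Range of the lower bound & $n\ge35$, $\gamma\le1/8$ & $n\ge1$, $\gamma\le2/5$\\
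\bottomrule
\end{tabular}
\caption{The two analyses. Here $\delta$ is the failure probability in the upper bound.}
\label{tab}
\end{table}

For the upper bound we keep the plan of \citet{sk23}: gradient descent finds a model of small norm and small training loss, and every such model has small risk. Our contribution is a direct proof of the second claim. Given a model $w$, we let a perceptron learn the predictions of $w$, halving its step size whenever it runs out of mistakes. The transcript of the run up to a given scale essentially describes the examples on which the loss of $w$ exceeds that scale. Sets with short descriptions generalize by a union bound. When we add up the scales to recover the loss, the total cost of the union bound is controlled by the drop in the perceptron's potential, which is at most $\|w\|^2$.

For the lower bound we use a frequent example of norm about $\gamma$ and a rare example of constant norm at an obtuse angle to it. Fitting the first forces the model to be large and badly wrong on the second. The rare example cannot repair this if its probability is well below $1/n$ or well below $1/(\beta\eta T)$. These two thresholds give the two terms of the bound.

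\paragraph{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:upper} proves the high-probability upper bound, with a single logarithm and without appeal to any result on empirical processes.
\item Section~\ref{sec:lower} proves the lower bound from one instance and one application of Markov's inequality.
\end{itemize}

\subsection{Additional related work}

\paragraph{Gradient methods on separable data.}
The stability analysis of \citet{sk22} avoids uniform convergence, but it gives bounds in expectation and assumes an additional self-boundedness property. The multiclass extension in \citet{sk25} again uses local Rademacher complexities for the upper bound and two separate regimes for the lower bound. Our Lemma~\ref{lem:gd} is the standard optimization argument used in these papers, and we include its proof.

\paragraph{Uniform convergence from mistake bounds.}
The ingredients of Proposition~\ref{prop:uc} are known. The potential argument is that of \citet{novikoff}, and \citet{zhang} used such mistake bounds to estimate covering numbers of linear classes. Running a greedy approximation through all dyadic scales without resetting it, so that one potential pays for every scale, appears in the proof of Bourgain's $\Lambda(p)$ theorem by \citet[Section~2.2]{bik}; this is the closest technique to ours that we know of. The ghost sample is due to \citet{vc}, and the union bound over descriptions is the Occam argument of \citet{occam}. We combine these ideas to obtain a fast rate for smooth losses.

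\paragraph{Lower bounds.}
The use of a rare example that opposes the rest of the data comes from \citet{shamir} and \citet{sk23}, and our loss is one of the two losses in the latter paper. What we add is the choice of a short frequent example, and an estimate of the rare example's influence that is valid in every regime.

\section{Problem Setup}

We absorb each label into its feature vector, so that an example is a vector $z\in\R^d$ with $\|z\|\le1$. Given independent examples $S=(z_1,\dots,z_n)$ from a distribution $\D$ and a loss $\ell:\R\to[0,\infty)$, the risk and the empirical risk are
\[
    L(w)=\E_{z\sim\D}[\ell(w\cdot z)],
    \qquad
    \hL(w)=\frac1n\sum_{i=1}^n\ell(w\cdot z_i).
\]

\begin{assumption}[margin $\gamma>0$]\label{ass}
Some unit vector $w^*$ satisfies $w^*\cdot z\ge\gamma$ for $\D$-almost every $z$.
\end{assumption}

\subsection{Loss functions}

A differentiable function $f$ is \emph{$\beta$-smooth} if $f(u+\Delta)\le f(u)+\nabla f(u)\cdot\Delta+\frac\beta2\|\Delta\|^2$ for all $u,\Delta$. Every $\beta$-smooth $f:\R^d\to[0,\infty)$ satisfies
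\begin{align}
    \|\nabla f(u)\|^2&\le2\beta f(u), \label{eq:grad}\\
    f(u+\Delta)&\le2f(u)+\beta\|\Delta\|^2. \label{eq:shift}
\end{align}
For \eqref{eq:grad}, take $\Delta=-\nabla f(u)/\beta$ in the definition. For \eqref{eq:shift}, add the defining inequalities for $\Delta$ and $-\Delta$, and drop the term $f(u-\Delta)\ge0$.

\begin{definition}
A \emph{tail function} is a convex, $\beta$-smooth function $\phi$ on $[0,\infty)$ that decreases strictly to $0$ and has $\phi(0)\ge\frac12$. The class $\C$ consists of the convex, $\beta$-smooth, nonincreasing losses $\ell:\R\to[0,\infty)$ with $\ell\le\phi$ on $[0,\infty)$.
\end{definition}

\citet{sk23} also ask that $\phi$ be $1$-Lipschitz with $|\phi'(0)|\ge\frac12$; we need neither condition. For $0<\epsilon\le\frac12$ we write $r_\epsilon=\phi^{-1}(\epsilon)/\gamma$. Logarithms are natural.

\subsection{Gradient Descent}

Throughout, gradient descent (GD) has a step size $0<\eta\le1/(2\beta)$, computes
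\[
    w_1=0,\qquad w_{t+1}=w_t-\eta\nabla\hL(w_t),
\]
and outputs $w_T$.

\section{Risk Upper Bounds}
\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\phi$ be a tail function, let $\ell\in\C$, and let $\D$ have margin $\gamma$. For all $n,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
    L(w_T)\le\frac{672\,r_\epsilon^2}{\eta T}+\frac{3024\,\beta r_\epsilon^2\log(15n/\delta)}{n}
\]
for every $\epsilon\in(0,\frac12]$ with $\eta T\epsilon\le r_\epsilon^2$.
\end{theorem}

Under the same conditions, the bound of \citet{sk23} is
\begin{equation}\label{eq:orig}
    L(w_T)\le\frac{4Kr_\epsilon^2}{\eta T}
    +\frac{32K\beta r_\epsilon^2(\log^3n+4\log\frac1\delta)}{n}
    +\frac{4Kr_\epsilon^2\log\frac1\delta}{\eta Tn}
\end{equation}
for a constant $K<10^5$. If $n\ge2$ or $\delta\le\frac12$, then $\log(15n/\delta)\le11(\log^3n+\log\frac1\delta)$. So Theorem~\ref{thm:upper} gives \eqref{eq:orig} with $K=1100$, even without the last term.%
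\footnote{A proviso of this kind is implicit in \eqref{eq:orig}, which fails for $n=1$ and $\delta$ near $1$. If $\D$ is uniform on the orthogonal vectors $(\frac12,\pm\frac12)$ and $n=1$, then always $L(w_T)\ge\ell(0)/2$. For the logistic loss and $\epsilon=1/T$, however, the right side of \eqref{eq:orig} tends to $0$ as $\delta\to1$ and then $T\to\infty$.}

We first prove a uniform convergence bound over a ball, then locate the output of GD in such a ball, and finally combine the two facts.

\subsection{Uniform Convergence Using the Perceptron}

The following proposition needs neither convexity nor separability.

\begin{proposition}\label{prop:uc}
Let $\ell:\R\to[0,\infty)$ be $\beta$-smooth, and let $R>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $w$ with $\|w\|\le R$ satisfies
\begin{equation}\label{eq:uc}
    L(w)\le224\,\hL(w)+\frac{336\,\beta R^2\log(15n/\delta)}{n}.
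\end{equation}
\end{proposition}

\begin{proof}
Replacing $\ell(u)$ by $\ell(Ru)/(\beta R^2)$ and $w$ by $w/R$, we may assume $\beta=R=1$. Put $\lambda=\log(15n/\delta)$. It suffices to consider $w$ in
\[
    W=\{w:\ \|w\|\le1,\ \ \ell(w\cdot z)\le6\text{ whenever }\|z\|\le1\}.
\]
Indeed, for $\|w\|,\|z\|\le1$, averaging \eqref{eq:shift} over $u=w\cdot z_i$ gives $\ell(w\cdot z)\le2\hL(w)+4$. For $w\notin W$ this forces $\hL(w)>1$, and hence $L(w)\le6\hL(w)$.

Generate the sample as follows. Draw a list $Z$ of $2n$ independent examples, arranged in $n$ pairs. In the $i$th pair, let an independent fair coin decide which member is $z_i$, and call the other $z_i'$. The \emph{ghost sample} $(z_1',\dots,z_n')$ is an independent copy of $S$. Denote its empirical risk by $\hL'$.

A \emph{program} is a nonempty finite sequence of instructions of the form
\[
    \theta\leftarrow\theta/2
    \qquad\text{or}\qquad
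    v\leftarrow v+s\theta z\quad(s\in\{\pm1\},\ z\in Z),
\]
executed from the state $v=0$, $\theta=1$. Its final state defines a \emph{test} $h(z)=\one\{\ell(v\cdot z)>3\theta^2\}$. There are at most $(4n+1)^m\le(5n)^m$ programs of length $m$, and they depend on $Z$ but not on the coins.

\medskip\noindent\emph{Step 1: short programs generalize.}
Condition on $Z$ and fix a test $h$. The variables $e^{h(z_i')/3-h(z_i)}$ are independent. The mean of each is $1$, $\frac12(e^{1/3}+e^{-1})$ or $e^{-2/3}$, and so is at most $1$. By Markov's inequality, their product exceeds $e^{m\lambda}$ with probability at most $e^{-m\lambda}$. Since $\sum_{m\ge1}(5n)^me^{-m\lambda}=\sum_{m\ge1}(\delta/3)^m\le\delta/2$, a union bound shows that with probability at least $1-\delta/2$, for every $m$, the test of every program of length $m$ satisfies
\begin{equation}\label{eq:occam}
    \frac13\sum_{i=1}^nh(z_i')\le\sum_{i=1}^nh(z_i)+m\lambda .
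\end{equation}

\medskip\noindent\emph{Step 2: the perceptron writes short programs.}
Given $w\in W$, start from $v=0$, $\theta=1$ and run the following rounds $k=1,2,\dots$.
\begin{quote}
Halve $\theta$, so that $\theta=2^{-k}$. Then, as long as some $z\in Z$ and $s\in\{\pm1\}$ satisfy $s(w-v)\cdot z>\theta$, update $v\leftarrow v+s\theta z$.
\end{quote}
The potential $\|w-v\|^2$ is initially at most $1$, and each update lowers it by $2\theta s(w-v)\cdot z-\theta^2\|z\|^2\ge\theta^2$. Thus every round ends, and the numbers $N_k$ of updates in the rounds satisfy $\sum_k4^{-k}N_k\le1$. The first $k$ rounds form a program of length $m_k=\sum_{j\le k}(N_j+1)$, and
\begin{equation}\label{eq:length}
    \sum_{k\ge1}4^{-k}m_k=\frac43\sum_{j\ge1}4^{-j}(N_j+1)\le\frac43\Big(1+\frac13\Big)<2 .
\end{equation}

Let $h_k$ be the test of this program, and let $z\in Z$. At the end of round $k$ we have $|w\cdot z-v\cdot z|\le2^{-k}$. Applying \eqref{eq:shift} in both directions therefore gives
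\[
    \one\{\ell(w\cdot z)>7\cdot4^{-k}\}\le h_k(z)\le\one\{\ell(w\cdot z)>4^{-k}\},
\]
and consequently
\begin{equation}\label{eq:layers}
    \frac1{28}\,\ell(w\cdot z)\le\sum_{k\ge1}4^{-k}h_k(z)\le\frac43\,\ell(w\cdot z).
\end{equation}
The upper bound here is a geometric series. For the lower bound, if $0<\ell(w\cdot z)\le6$, then the least $k\ge1$ with $\ell(w\cdot z)>7\cdot4^{-k}$ has $h_k(z)=1$ and $\ell(w\cdot z)\le28\cdot4^{-k}$.

Now multiply \eqref{eq:occam} for $h_k$ by $4^{-k}$ and sum over $k$. By \eqref{eq:length} and \eqref{eq:layers}, this yields $\frac{n}{84}\hL'(w)\le\frac{4n}3\hL(w)+2\lambda$. So with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ghost}
    \hL'(w)\le112\,\hL(w)+168\,\lambda/n\qquad\text{for all }w\in W.
\end{equation}

\medskip\noindent\emph{Step 3: removing the ghost sample.}
Condition on a sample $S$ for which some $w\in W$ violates \eqref{eq:uc}, and fix such a $w$. Then $nL(w)>336$, and $\hL'(w)$ has mean $L(w)$ and variance at most $6L(w)/n$. By Chebyshev's inequality, $\hL'(w)\ge L(w)/2$ with probability at least $1-24/(nL(w))\ge\frac12$, and in that case \eqref{eq:ghost} fails. Since \eqref{eq:ghost} fails with probability at most $\delta/2$, such samples $S$ have probability at most $\delta$.
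\end{proof}

Unlike the theorem of \citet{sst}, Proposition~\ref{prop:uc} is specific to linear predictors and loses a constant factor in front of $\hL$. Neither difference matters for our purpose.

\subsection{Norm and Training Loss of Gradient Descent}

\begin{lemma}\label{lem:gd}
Under Assumption~\ref{ass}, for every $\ell\in\C$ and $\epsilon\in(0,\frac12]$,
\[
    \|w_T\|\le r_\epsilon+\sqrt{r_\epsilon^2+2\eta T\epsilon}
    \qquad\text{and}\qquad
    \hL(w_T)\le\frac{r_\epsilon^2}{\eta T}+2\epsilon .
\]
\end{lemma}

\begin{proof}
The point $u=r_\epsilon w^*$ has $u\cdot z_i\ge\phi^{-1}(\epsilon)$ for all $i$, so $\hL(u)\le\epsilon$. The function $\hL$ is convex, nonnegative and $\beta$-smooth. By convexity, \eqref{eq:grad} and $2\beta\eta\le1$,
\begin{align*}
    \|w_{t+1}-u\|^2
    &\le\|w_t-u\|^2-2\eta\big(\hL(w_t)-\epsilon\big)+2\beta\eta^2\hL(w_t)\\
    &\le\|w_t-u\|^2+2\eta\epsilon-\eta\hL(w_t).
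\end{align*}
Summing over $t<T$ gives $\|w_T-u\|^2\le r_\epsilon^2+2\eta T\epsilon$, and hence the first claim. Summing over $t\le T$ gives $\eta\sum_{t\le T}\hL(w_t)\le r_\epsilon^2+2\eta T\epsilon$. The second claim follows because, by smoothness, $\hL(w_{t+1})\le\hL(w_t)-\eta(1-\beta\eta/2)\|\nabla\hL(w_t)\|^2\le\hL(w_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Since $r_\epsilon$ is continuous and decreasing in $\epsilon$, there is a largest admissible $\epsilon$, and it suffices to treat that value, which does not depend on $S$. As $\eta T\epsilon\le r_\epsilon^2$, Lemma~\ref{lem:gd} gives $\|w_T\|\le3r_\epsilon$ and $\hL(w_T)\le3r_\epsilon^2/(\eta T)$. Now apply Proposition~\ref{prop:uc} with $R=3r_\epsilon$.
\end{proof}

\section{Risk Lower Bounds}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\phi$ be a tail function, and let $0<\gamma\le\frac25$, $n,T\ge1$ and $0<\eta\le1/(2\beta)$. There are a strictly decreasing loss $\ell\in\C$ and a distribution $\D$ on two points of $\R^2$ with margin $\gamma$ such that, with probability at least $\frac12$,
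\[
    L(w_T)\ge\frac1{640}\left(\frac{r_{4\epsilon}^2}{\eta T}+\frac{\beta r_{4\epsilon}^2}{n}\right)
\]
for every $\epsilon\in(0,\frac18]$ with $\eta T\epsilon\ge r_\epsilon^2$.
\end{theorem}

For $\epsilon\le\frac1{256}$ we have $r_{4\epsilon}\ge r_{8\epsilon}\ge r_{128\epsilon}\ge0$. Taking expectations therefore gives the lower bound of \citet{sk23},
\[
    \E[L(w_T)]\ge C\,\frac{\beta\,\phi^{-1}(128\epsilon)^2}{\gamma^2n}+C\,\frac{\phi^{-1}(8\epsilon)^2}{\gamma^2\eta T},
\]
with $C=1/1280$. As in their proof, $\D$ depends on $\gamma$, $n$ and $\eta T$. Their constructions assume $\gamma\le\frac18$, and some such restriction is necessary: $\gamma=1$ forces $\D$ to be a point mass, for which $L=\hL$.

In the proof we write $w_T$ as a combination of the frequent example $x$ and the rare example $y$. Small training loss makes the coefficient of $x$ large, which lowers the prediction on $y$ to some value $-A$. We then show that the updates on $y$ remove at most half of the loss $\ell(-A)$.

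\begin{proof}
Extend $\phi$ to a loss on $\R$ by
\[
    \ell(u)=
    \begin{cases}
        \phi(u)&u\ge0,\\
        \phi(0)+\phi'(0)u+\frac\beta2u^2&u<0.
    \end{cases}
\]
The derivative $\ell'$ is continuous at $0$, and on each half-line it is negative, nondecreasing and $\beta$-Lipschitz. So $\ell$ is strictly decreasing and lies in $\C$. Also, $\ell(u)\ge\frac\beta2u^2$ for $u\le0$.

Let $\epsilon$ be admissible; if there is none, there is nothing to prove. By \eqref{eq:shift},
\[
    \tfrac12\le\ell(0)\le2\epsilon+\beta\,\phi^{-1}(\epsilon)^2\le(2+\beta\eta T)\,\epsilon .
\]
Hence $\beta\eta T\ge2$, and $q:=1/(4\beta\eta T)\le\frac18$. Set $p=\frac12\max\{\frac1n,q\}$ and
\[
    \D=
    \begin{cases}
        x:=(\gamma,\ \gamma)&\text{with probability }1-p,\\
        y:=(\gamma,\ -\gamma-\frac12)&\text{with probability }p.
    \end{cases}
\]
Both points lie in the unit ball and have margin $\gamma$ with respect to $w^*=(1,0)$. Moreover, $\|x\|^2=2\gamma^2$ and $x\cdot y=-\gamma/2$.

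Let $\hat p$ be the fraction of the sample equal to $y$. By Markov's inequality, $\hat p<2p=\max\{\frac1n,q\}$ with probability at least $\frac12$. Assume that this event holds; like $\D$, it does not depend on $\epsilon$. Since $\hat p<\frac1n$ means $\hat p=0$, we have $\hat p\le q$.

The iterates are $w_t=a_tx+b_ty$, with the nonnegative, nondecreasing coefficients
\[
    a_t=\eta(1-\hat p)\sum_{s<t}|\ell'(w_s\cdot x)|,
    \qquad
    b_t=\eta\hat p\sum_{s<t}|\ell'(w_s\cdot y)| .
\]
Put $A=\gamma a_T/2$. By Lemma~\ref{lem:gd}, $\frac78\ell(w_T\cdot x)\le\hL(w_T)\le3\epsilon$, so $\ell(w_T\cdot x)\le4\epsilon$. Therefore
\[
    \gamma r_{4\epsilon}=\phi^{-1}(4\epsilon)\le w_T\cdot x\le2\gamma^2a_T=4\gamma A,
\]
that is, $A\ge r_{4\epsilon}/4$.

For $t\le T$ we have $w_t\cdot y\ge-\gamma a_t/2\ge-A$, and so $|\ell'(w_t\cdot y)|\le|\ell'(-A)|$. It follows that $b_T\le\eta qT|\ell'(-A)|=|\ell'(-A)|/(4\beta)$. Since $w_T\cdot y\le-A+b_T$, monotonicity, convexity and \eqref{eq:grad} give
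\[
    \ell(w_T\cdot y)
    \ge\ell(-A+b_T)
    \ge\ell(-A)-\frac{\ell'(-A)^2}{4\beta}
    \ge\frac{\ell(-A)}2
    \ge\frac{\beta A^2}4
    \ge\frac{\beta r_{4\epsilon}^2}{64}.
\]
The theorem follows from $L(w_T)\ge p\,\ell(w_T\cdot y)$ and $10p=2p+8p\ge\frac1n+\frac1{\beta\eta T}$.
\end{proof}

\end{document}
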